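\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sr}{{\mathcal S}(r)}
\newcommand{\Ln}{{\mathcal L}_n}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Approximation Guarantees for Iterated Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study the quality of the solutions obtained when a semidefinite
relaxation is rounded by iterated linear optimization.  We prove that
the iteration of Felzenszwalb, Klivans and Paul solves the closest
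vertex problem in every elliptope within a factor of $\sqrt5$, but
that its approximation ratio for max-cut is zero.  We then show that
reweighting the objective in each step raises this ratio to the
Goemans--Williamson constant, up to an arbitrarily small loss, while
the attractive fixed points remain exactly the vertices.  With a small
logarithmic barrier the reweighted iteration finds a cut from almost
every starting point.  Finally, we give an iteration that matches
hyperplane rounding for every objective and stops in polynomially many
steps from all but an exponentially small fraction of starting points.
\end{abstract}

\section{Introduction}

We ask whether iterated linear optimization can round the solution of
a semidefinite program (SDP) with a guarantee.  The elliptope $\Ln$ is
the set of $n$ by $n$ positive semidefinite matrices with unit
diagonal.  It is the feasible region of the max-cut relaxation, and
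its vertices $yy^\top$, $y \in \{-1,+1\}^n$, represent cuts.
Felzenszwalb, Klivans and Paul (\cite{FKP}) proposed to round a point
of $\Ln$ by iterating
$$T(X) = \argmax_{Y \in \Ln} \; X \cdot Y.$$
They proved that a fixed point is attractive if and only if it is a
vertex, and observed that the vertex reached need not be the closest
one.  In their experiments a $k$-way version of the method does better
than randomized rounding (\cite{clustering}).  Neither paper bounds
the quality of the result.

We first give such bounds for $T$ itself.  The vertex it reaches is at
most $\sqrt5$ times as far from the starting point as the closest
vertex, Theorem~\ref{thm:closest}, and the constant cannot be smaller
than $\sqrt2$.  On the other hand, the corresponding cut can have only
an $O(1/n)$ fraction of the maximum weight.  The same is true of every
deterministic rounding rule that does not look at the edge weights,
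Proposition~\ref{prop:oblivious}.

Our main results show that iterated linear optimization is as strong
as randomized rounding once the weights are taken into account.  In
Section~\ref{sec:weighted} we define an iteration in which each step
maximizes a linear function over an elliptope, with coefficients
computed entry by entry from the weights and the current matrix.  Its
attractive fixed points are the vertices, and any vertex it reaches
from the SDP optimum is within a factor $\alpha - O(\epsilon)$ of the
maximum cut, Theorem~\ref{thm:attractive}.  Here
$\alpha = 0.878\ldots$ is the constant of \cite{Goemans} and
$\epsilon$ is a parameter of the iteration.  When each step includes a
small logarithmic barrier, almost every starting point leads to a cut
in finitely many steps, Theorem~\ref{thm:generic}.  In
Theorem~\ref{thm:steps} we prove a polynomial bound on the number of
steps for a second iteration, which applies to arbitrary objectives,
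including max $k$-cut.  All three theorems come from a maximum
principle.  A step of $T$ applies one linear map to all the Gram
vectors and rescales them, and the expected value of hyperplane
rounding is harmonic with respect to such moves.

The ratio $\alpha$ is optimal under the Unique Games Conjecture
(\cite{KKMO,MOO}), and a recent preprint proves that improving it is
NP-hard (\cite{OpenAI}).  It can also be reached deterministically by
derandomizing the choice of a hyperplane (\cite{Mahajan,EIO}).  What is
new here is that it is reached by iterating a fixed map.  The closest
earlier result is due to Erementchouk, Shukla and Mazumder
(\cite{ESM}), who showed that for vectors in the plane the gradient
dynamics of the expected cut performs the rounding (see also
\cite{Steinerberger}).  Their argument uses the piecewise linearity of
angles on a circle, and does not apply to SDP solutions of higher
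rank.  Our harmonicity lemma is a case of the Poisson formula for
symmetric spaces (\cite{Furstenberg}), and we prove it directly.  The
bound on the number of steps uses expansion of volume, an idea that
appears in gravitational allocation (\cite{CPPR}) and in the study of
learning in games (\cite{Cheung}).

\section{The Closest Vertex Problem}
\label{sec:closest}

For matrices we write $X \cdot Y = \sum_{i,j} X_{i,j}Y_{i,j}$ and
$\|X\|^2 = X \cdot X$.  Each $X \in \Ln$ is the Gram matrix of $n$
unit vectors, and $\|X\| \le n$ with equality exactly at the vertices.
Whenever a maximizer is not unique, an iteration may continue with any
maximizer.  A fixed point is \emph{attractive} if the iteration
converges to it from all starting points in some neighborhood.  We use
the following facts from \cite{FKP}.
\begin{itemize}
\item[(F1)] If $X' = T(X)$ then
  $X \cdot X \le X \cdot X' \le X' \cdot X'$.  Limit points of the
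  iteration are fixed points.
\item[(F2)] If $X$ is a fixed point and the graph of its nonzero
  entries is connected, then its nonzero eigenvalues are all equal.
\item[(F3)] If $X$ has the sign pattern of a vertex $Y$ then
  $T(X) = Y$.  In particular, a sequence that converges to a vertex
  reaches it.
\end{itemize}

\subsection{Distance to the Final Vertex}

The first lemma is a form of the optimality condition in \cite{FKP}.

\begin{lemma}
\label{lem:linear}
Let $X$ and $X' = T(X)$ be the Gram matrices of $(v_1,\ldots,v_n)$ and
$(u_1,\ldots,u_n)$, and let $C = \frac1n \sum_j u_j v_j^\top$.  Then
$\|C\|^2 = X \cdot X'/n^2$ and $Cv_i$ is a positive multiple of $u_i$.
\end{lemma}
\begin{proof}
The first claim follows by expanding $\|C\|^2$.  Among unit vectors,
$u_i$ has the largest inner product with
$\sum_{j \ne i} X_{i,j} u_j$, so this sum is a nonnegative multiple of
$u_i$.  Adding $u_i$ to it gives $nCv_i$.
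\end{proof}

Fix $y \in \{-1,+1\}^n$.  We say that a unit vector $a$
\emph{separates} $(v_1,\ldots,v_n)$ if the numbers $y_i(a \cdot v_i)$
are nonnegative and not all zero.  A separating vector can be carried
backwards through the iteration.

\begin{lemma}
\label{lem:back}
In the setting of Lemma~\ref{lem:linear}, suppose $a'$ separates
$(u_1,\ldots,u_n)$.  Then $a = C^\top a'/\|C^\top a'\|$ separates
$(v_1,\ldots,v_n)$.  Let
$$s = \frac{X \cdot X'}{n^2}, \qquad
\beta = \frac1n \sum_i (a \cdot v_i)^2, \qquad
\beta' = \frac1n \sum_i (a' \cdot u_i)^2,$$
and let $n\lambda$ be the largest eigenvalue of $X'$.  Then,
\begin{itemize}
\item[(a)] $s \le \beta\lambda + (1-\beta)(1-\beta')$.
\item[(b)] $s \le (X \cdot yy^\top)/n^2 + (1-\beta)(1-\beta')$.
\end{itemize}
\end{lemma}
\begin{proof}
The number $(C^\top a') \cdot v_i$ is a positive multiple of
$a' \cdot u_i$.  Therefore $a$ is well defined and separating.

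Let $\Pi = I - aa^\top$ and $\Pi' = I - a'a'^\top$.  Then
$s = \|Ca\|^2 + \|C\Pi\|^2$.  Since $a'^\top C\Pi = 0$ we have
$C\Pi = \Pi' C \Pi$, and by the Cauchy--Schwarz inequality,
$$\|C\Pi\| \le \frac1n \sum_i \|\Pi' u_i\| \, \|\Pi v_i\|
\le \sqrt{(1-\beta')(1-\beta)}.$$
Let $z_i = a \cdot v_i$, so that $Ca = \frac1n \sum_i z_i u_i$.  Part
(a) follows from $\|Ca\|^2 = z^\top X' z/n^2 \le \beta\lambda$.  Part
(b) follows from
$$\|Ca\| \le \frac1n \sum_i |z_i| = a \cdot \frac1n \sum_i y_i v_i
\le \frac1n \sqrt{X \cdot yy^\top}. \qedhere$$
\end{proof}

The next theorem applies to the vertex reached by the iteration.  It
also covers sequences that are stopped early or never reach a vertex.

\begin{theorem}
\label{thm:closest}
Let $\{X_t\}$ be generated by $T$ and let $\delta n$ be the distance
from $X_0$ to its closest vertex.  For any $\tau \ge 1$ let $y$ be the
sign vector of a top eigenvector of $X_\tau$, with zeros assigned
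arbitrarily, and let $Y = yy^\top$.  Then
$$\|X_0 - Y\| \le \sqrt5 \, \delta n.$$
If $\delta \le 1/3$, the factor $\sqrt5$ can be replaced by
$\sqrt{1+2\delta}$.
\end{theorem}
\begin{proof}
Let $q_t = \|X_t\|^2/n^2$ and $s_t = X_t \cdot X_{t+1}/n^2$, and let
$n\lambda_t$ be the largest eigenvalue of $X_t$.  Then
$\lambda_t^2 \le q_t \le s_t \le q_{t+1}$.  Also $s_t \le \lambda_t$,
because $X_{t+1}$ is positive semidefinite with trace $n$.

After scaling, the chosen eigenvector of $X_\tau$ has entries
$a_\tau \cdot v_i$, where the $v_i$ are Gram vectors of $X_\tau$ and
$a_\tau$ is a unit top eigenvector of $\sum_i v_i v_i^\top$.  Starting
from $a_\tau$, Lemma~\ref{lem:back} gives separating vectors $a_t$ and
numbers $\beta_t$ for $0 \le t \le \tau$.  They satisfy
$\beta_t \le \lambda_t$ and $\beta_\tau = \lambda_\tau$.  We claim
\begin{equation}
\label{eqn:claim}
s_t \ge 2/3 \;\Rightarrow\; \beta_t \ge s_t.
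\end{equation}
This holds for $t=\tau$, and we use backward induction.  Let
$s = s_t \ge 2/3$ and $\lambda = \lambda_{t+1}$.  Since
$s_{t+1} \ge s$, the induction hypothesis gives
$\beta_{t+1} \ge s_{t+1} \ge \max(\lambda^2, 2/3)$.  In particular
$\lambda > 1-\beta_{t+1}$, so the right side of
Lemma~\ref{lem:back}(a) is strictly increasing in $\beta$.  If
$\beta_t < s$ then
$$s < s\lambda + (1-s)(1-\lambda^2)
= s - (1-\lambda)\bigl(s - (1-s)(1+\lambda)\bigr) \le s.$$
This contradiction proves (\ref{eqn:claim}).

Let $Y^*$ be a closest vertex to $X_0$.  Since
$X_0 \cdot Y^* \le n^2 s_0$,
$$\delta^2 \ge 1 + q_0 - 2s_0
= 1 - q_1 + \|X_1-X_0\|^2/n^2 \ge 1-q_1.$$
Suppose $q_1 < 2/3$.  Then $\delta^2 > 1/3$, and $X_0 \cdot Y \ge 0$
gives $\|X_0-Y\|^2/n^2 \le 1+q_0 < 5/3 < 5\delta^2$.

Now suppose $q_1 \ge 2/3$.  Then (\ref{eqn:claim}) gives
$1-\beta_1 \le 1-q_1 \le \delta^2$, and by Lemma~\ref{lem:back}(b),
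$$\|X_0-Y\|^2/n^2 \le 1+q_0-2s_0 + 2(1-\beta_0)(1-\beta_1)
\le (3-2\beta_0)\,\delta^2.$$
This proves the first bound.  For the second, note that
$1-s_0 \le Y^* \cdot (Y^*-X_0)/n^2 \le \delta$.  If $\delta \le 1/3$
then $q_1 \ge s_0 \ge 2/3$, and (\ref{eqn:claim}) gives
$\beta_0 \ge 1-\delta$.
\end{proof}

\subsection{Examples}
\label{sec:examples}

We will use the following observation twice.  Suppose $X \in \Ln$ is
the Gram matrix of vectors in $\reals^2$, three of which are pairwise
non-parallel.  A matrix in $\Ln$ whose column space lies in that of
$X$ has entries $v_i^\top S v_j$ for a symmetric $S$, and the
equations $v_i^\top S v_i = 1$ force $S=I$.  Thus $X$ is the only such
matrix, and in particular $X$ is an extreme point of $\Ln$.

\begin{example}[Splitting a cluster]
\label{ex:split}
The constant in Theorem~\ref{thm:closest} cannot be smaller than
$\sqrt2$.  Let $n = 4k+1$ and let $X(\phi)$ be the Gram matrix of $k$
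copies of $(\cos\phi,\sin\phi)$, $k$ copies of $(\cos\phi,-\sin\phi)$
and $2k+1$ copies of $(0,1)$.  Its two largest eigenvalues are
$2k\cos^2\phi < n/2$ and $n - 2k\cos^2\phi$, so its norm is strictly
increasing in $|\phi| \le \pi/2$.

Let $0 < |\phi| < \pi/2$.  By Lemma~\ref{lem:linear} and the
observation above, every maximizer defining $T(X(\phi))$ is an extreme
point.  The maximizer is therefore unique, and so it is invariant
under exchanging the first two groups and negating the third.  It
follows that it equals $X(\phi')$ with $|\phi| \le |\phi'| \le \pi/2$.
By (F2), $X(\phi)$ is not a fixed point.  By (F1) and (F3) the
iteration reaches a vertex $Y = X(\pm\pi/2)$.  If $J$ is the matrix of
all ones then $\|X(0)-Y\|^2 = n^2-n$ and $\|X(0)-J\|^2 = (n^2-1)/2$.
As $\phi \to 0$ the ratio of the distances from $X(\phi)$ to $Y$ and
to $J$ tends to $\sqrt{2n/(n+1)}$.
\end{example}

Now consider max-cut with weights $w_{i,j} \ge 0$.  The relaxation
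maximizes
$$w(X) = \frac12 \sum_{i<j} w_{i,j}(1-X_{i,j})$$
over $\Ln$.  Let $\OPT$ be the largest value of $w$ at a vertex.

\begin{example}[A light cut]
\label{ex:light}
Let $n \ge 5$ and $\delta = 2/(n-2)$.  Let $w_{1,2}=1$, let
$w_{1,l} = w_{2,l} = \delta^2$ for $l \ge 3$, and let the other
weights be zero.  If $d = \|v_1+v_2\|$ then
$\sum_{i<j} w_{i,j} \, v_i \cdot v_j \ge d^2/2 - 1 - 2\delta d$.  Hence
the relaxation has a unique solution $X$, with $d = 2\delta$ and
$v_l = -(v_1+v_2)/d$.  Let $y = (1,1,-1,\ldots,-1)$ and let $Z$ be the
Gram matrix of any unit vectors $y_i u_i$.  Then
$$X \cdot (yy^\top - Z) \ge
\delta \sum_{l \ge 3} \bigl(\|u_1-u_l\|^2 + \|u_2-u_l\|^2\bigr)
- (1-2\delta^2)\|u_1-u_2\|^2.$$
The first term on the right is at least $\|u_1-u_2\|^2$, so the right
side is positive unless all the $u_i$ are equal.  Thus
$T(X) = yy^\top$.  This cut has weight $8/(n-2)$, while $\OPT \ge 1$.
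\end{example}

In Example~\ref{ex:light} the iteration does find the closest vertex.
The difficulty is that $X$ says too little about the weights.

\begin{proposition}
\label{prop:oblivious}
Let $n \equiv 3 \pmod 4$.  There is an $X \in \Ln$ with the following
property.  For every vertex $Y$ there are nonnegative weights for which
$X$ is the unique solution of the relaxation and
$w(Y) \le (7/n)\,\OPT$.
\end{proposition}
\begin{proof}
Take indices modulo $n$.  Let $v_j \in \reals^2$ be the unit vector at
angle $j\pi(n+1)/(2n)$ and let $X$ be the Gram matrix.  Then
$v_{j-1} + \delta v_j + v_{j+1} = 0$, where
$\delta = 2\sin(\pi/(2n)) \le \pi/n$.  Let
$z_j = e_{j-1} + \delta e_j + e_{j+1}$ and
$W = \sum_j c_j z_j z_j^\top$ with all $c_j>0$.  The vectors in the
kernel of $W$ satisfy a recurrence of order two, so this kernel is the
column space of $X$.  By the observation above, $X$ is the unique
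minimizer of $W \cdot Z$ over $Z \in \Ln$.  We use the off-diagonal
entries of $W$ as weights.

Let $Y = yy^\top$.  Since $n$ is odd, $y_{j-1} = y_{j+1}$ for some
$j$.  Take $c_j = 1$ and let the other coefficients tend to zero.
Then $\OPT \ge 1$ and $w(Y) \le 2\delta + o(1)$.
\end{proof}

\section{A Maximum Principle}
\label{sec:maximum}

Let $X$ be the Gram matrix of unit vectors
$v_1,\ldots,v_n \in \reals^r$.  \emph{Hyperplane rounding} draws a
standard Gaussian vector $\xi$ and returns
$x_i = \sign(v_i \cdot \xi)$.  With $\theta_{i,j} = \arccos X_{i,j}$,
the probability that $x_i \ne x_j$ is $\theta_{i,j}/\pi$
(\cite{Goemans}).  Given an objective $F : \{-1,+1\}^n \to [0,1]$ with
$F(x)=F(-x)$, define
$$\Phi(X) = \E\,F(x), \qquad
K_{i,j}(X) = \E\,x_ix_j = \frac2\pi \arcsin X_{i,j}, \qquad
\Psi(X) = \frac{\|K(X)\|^2}{n^2}.$$
Note that $0 \le \Psi \le 1$.

Let $\Sr$ be the space of symmetric $r$ by $r$ matrices.  For a
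positive definite $S \in \Sr$ let $X[S]$ be the Gram matrix of the
vectors $S^{1/2}v_i/\|S^{1/2}v_i\|$.  These are the moves suggested by
Lemma~\ref{lem:linear}, which says that $T(X) = X[C^\top C]$ if we
allow singular matrices.  Rounding $X[S]$ is the same as rounding $X$
with a Gaussian vector of covariance $S$.

\begin{definition}
For a function $U$ on $\Ln$, let $LU(X)$ be the trace of the Hessian
of $S \mapsto U(X[S])$ at $S=I$, whenever this function is twice
differentiable.
\end{definition}

Here and below a Hessian is a self-adjoint operator on $\Sr$, and its
norm is the Frobenius norm.  If $LU(X)>0$ then $X$ is not a local
maximum of $U$.

\begin{lemma}
\label{lem:harmonic}
Let $\varphi : \reals^r \to \reals$ be bounded and measurable, with
$\varphi(t\xi) = \varphi(\xi)$ for $t>0$.  Let $u(S)$ be the
expectation of $\varphi$ under the centered Gaussian with covariance
$S$.  Let $G$ and $H$ be the gradient and Hessian of $u$ at $I$, and
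let $\nu$ be the standard deviation of $\varphi$ when $S=I$.  Then
$$\tr G = 0, \qquad \tr H = 0, \qquad
\|G\| \le \nu\sqrt{1/2}, \qquad \|H\| \le \nu\sqrt{3/2}.$$
\end{lemma}
\begin{proof}
The Gaussian density $p_S$ has Fourier transform
$\exp(-\omega^\top S\omega/2)$.  Differentiating twice in a direction
$B \in \Sr$ multiplies the transform by
$(B \cdot \omega\omega^\top)^2/4$.  The sum of these multipliers over
an orthonormal basis of $\Sr$ is $\|\omega\|^4/4$, which is the
multiplier for the single direction $B=I$.  Therefore $\tr H$ is the
second derivative of $u((1+t)I)$ at $t=0$, while $\tr G$ is its first
derivative.  This function of $t$ is constant.

The same formula shows that the derivative of $p_S$ in direction $B$
is $\frac12 \sum_{a,b} B_{a,b}\,\partial_a\partial_b p_S$.  Let
$h_k = (-1)^k (\nabla^k p_I)/p_I$ be the Hermite tensor of order $k$
and let $A_k = \E\,\varphi h_k$.  Then $G = A_2/2$ and $H = A_4/4$.
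The random variable $A_k \cdot h_k$ has mean zero and variance
$k!\,\|A_k\|^2$.  Hence
$$\|A_k\|^2 = \E\,\varphi\,(A_k \cdot h_k) \le \nu\sqrt{k!}\,\|A_k\|,$$
which gives both bounds.
\end{proof}

\begin{proposition}
\label{prop:laplace}
Let $X \in \Ln$.  Then,
\begin{itemize}
\item[(a)] $L\Phi(X) = 0$.
\item[(b)] If $\chi : [0,\pi] \to \reals$ is smooth on $(0,\pi)$ then
  $L\chi(\theta_{i,j}) = \frac12 \chi''(\theta_{i,j})
  \sin^2\theta_{i,j}$, where the right side is read as zero if
  $X_{i,j} = \pm1$.
\item[(c)] $L\Psi(X) = \frac{4}{\pi^2n^2}\,(n^2 - \|X\|^2)$.
\end{itemize}
\end{proposition}
\begin{proof}
Lemma~\ref{lem:harmonic} gives (a), and also $L\theta_{i,j}=0$.  If
$X_{i,j}=\pm1$ then $X[S]_{i,j}$ is constant.  Otherwise let
$\theta = \theta_{i,j}$ and choose coordinates in which $v_i$ and
$v_j$ are $(\cos\frac\theta2, \pm\sin\frac\theta2,0,\ldots,0)$.  The
derivative of $X[S]_{i,j}$ at $I$ in direction $B$ is
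$$v_i^\top B v_j - \frac{\cos\theta}{2}
\bigl(v_i^\top Bv_i + v_j^\top Bv_j\bigr)
= \frac{\sin^2\theta}{2}\,(B_{1,1}-B_{2,2}).$$
So the gradient of $\theta_{i,j}$ with respect to $S$ has squared norm
$\frac12\sin^2\theta$, and (b) follows from the chain rule.  For (c)
take $\chi(\theta) = (1-2\theta/\pi)^2$ and sum over $i$ and $j$.
\end{proof}

Thus for every objective and every $\epsilon>0$, all local maxima of
$\Phi + \epsilon\Psi$ are vertices.  An arbitrarily small multiple of
a squared norm is enough to force integrality.

For the rest of the paper fix $0 < \epsilon \le 1/10$.  We will use
the following stopping rule.

\begin{definition}
A matrix $X \in \Ln$ is \emph{nearly integral} if
$n^2 - \|X\|^2 \le \epsilon^2$.
\end{definition}

\begin{lemma}
\label{lem:stop}
A nearly integral matrix $X$ has the sign pattern of a vertex
$yy^\top$, so that $T(X) = yy^\top$.  Hyperplane rounding of $X$
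returns $\pm y$ with probability at least $1-\epsilon/2$.  In
particular $F(y) \ge \Phi(X) - \epsilon/2$.
\end{lemma}
\begin{proof}
Choose a row $i$ with $\sum_j (1-X_{i,j}^2) \le \epsilon^2/n$ and let
$y_j = \sign X_{i,j}$.  The probability that $x_ix_j \ne y_j$ is
$\frac1\pi \arccos|X_{i,j}| \le \frac12 (1-X_{i,j}^2)^{1/2}$.  By the
Cauchy--Schwarz inequality these probabilities add up to at most
$\epsilon/2$.  It follows that $y_jy_kK_{j,k} \ge 1-\epsilon > 0$ for
all $j$ and $k$, and $X_{j,k}$ has the sign of $K_{j,k}$.
\end{proof}

\section{Weighted Iteration}
\label{sec:weighted}

In this section $F(y) = w(yy^\top)$, with weights that add up to one.
Then $1/2 \le \OPT \le 1$, and by \cite{Goemans},
$$\Phi(X) = \frac1\pi \sum_{i<j} w_{i,j}\theta_{i,j} \ge \alpha\,w(X).$$

The map $T$ maximizes the linearization of $\frac12\|X\|^2$.  The same
step increases any convex function used in its place (see, e.g.,
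\cite{FL}).  We would like to use $\Phi+\epsilon\Psi$, but this
function is not convex.  To get around this we write each angle,
approximately, as a convex function of $X_{i,j}$ plus the length of a
chord.  The length of a chord is the maximum of a linear function of
one extra unit vector.

Let $\rho = 1-\epsilon$ and define
$$\ell(x) = \sqrt{1+\rho^2-2\rho x}, \qquad
h(\theta) = \int_0^\theta \frac{2\rho\sin(t/2)}{\ell(\cos t)}\,dt,
\qquad g(x) = h(\arccos x) - \ell(x).$$
On $[-1,1]$ the function $\ell$ is concave and
$|\ell'| \le 1/\epsilon$.

\begin{lemma}
\label{lem:split}
The function $h$ is convex on $[0,\pi]$ and
$\theta - \pi\epsilon \le h(\theta) \le \theta$.  The function $g$ is
convex and nonincreasing on $[-1,1]$, and $g'(x) \to 0$ as $x \to 1$.
\end{lemma}
\begin{proof}
Since $\ell(\cos\theta)^2 = \epsilon^2 + 4\rho\sin^2(\theta/2)$, the
derivative $h'$ is increasing and lies in $[0,1]$.  The derivative of
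$\ell(\cos\theta)$ is $h'(\theta)\cos(\theta/2)$.  Both $1-h'$ and
$\cos(\theta/2)$ are decreasing, so Chebyshev's integral inequality
gives
$$\frac2\pi \int_0^\pi (1-h')\,d\theta \le
\int_0^\pi (1-h')\cos(\theta/2)\,d\theta
= 2 - \ell(-1) + \ell(1) = 2\epsilon.$$
This proves the claims about $h$.  Finally,
$$-g'(\cos\theta) = h'(\theta)\,\frac{1-\cos(\theta/2)}{\sin\theta}
= h'(\theta)\,\frac{\tan(\theta/4)}{2\cos(\theta/2)}.$$
This is nonnegative, increasing in $\theta$, and tends to zero with
$\theta$.
\end{proof}

We treat the entries $X_{i,j}$ with $i<j$ as coordinates on $\Ln$.  Let
$$f(X) = \frac1\pi\sum_{i<j} w_{i,j}\,g(X_{i,j}) + \epsilon\Psi(X),
\qquad b(X) = \frac1\pi\sum_{i<j} w_{i,j}\,\ell(X_{i,j}),
\qquad U = f+b.$$
Since $(\arcsin^2)'' \ge 2$, the function $f$ is a sum of strongly
convex functions of single coordinates.  Its partial derivatives are
$$c_{i,j}(X) = \frac{w_{i,j}}{\pi}\,g'(X_{i,j}) +
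\frac{16\,\epsilon}{\pi^2n^2}\,
\frac{\arcsin X_{i,j}}{\sqrt{1-X_{i,j}^2}},$$
and $c_{i,j}(X) \to \pm\infty$ as $X_{i,j} \to \pm1$.  We have
$U = \frac1\pi\sum_{i<j} w_{i,j}h(\theta_{i,j}) + \epsilon\Psi$.
Lemma~\ref{lem:split} and Proposition~\ref{prop:laplace} therefore give
\begin{equation}
\label{eqn:close}
|U(X)-\Phi(X)| \le \epsilon
\end{equation}
and
\begin{equation}
\label{eqn:sub}
LU(X) \ge \frac{4\epsilon}{\pi^2n^2}\,(n^2-\|X\|^2).
\end{equation}

\begin{definition}
The \emph{weighted iteration} is generated by the map
$$T_w(X) = \argmax_{Y \in \Ln} \; \sum_{i<j} c_{i,j}(X)\,Y_{i,j} + b(Y).$$
A term with an infinite coefficient is replaced by the constraint
$Y_{i,j}=X_{i,j}$.
\end{definition}

If $Y$ is the Gram matrix of $(u_1,\ldots,u_n)$ then
$$\ell(Y_{i,j}) = \|u_i-\rho u_j\|
= \max_{\|z\|=1} \; (z \cdot u_i - \rho\, z \cdot u_j).$$
For a graph with $m$ edges we introduce one vector $z$ for each edge.
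Then $T_w(X)$ is the leading $n$ by $n$ block of a maximizer of a
\emph{linear} function over ${\mathcal L}_{n+m}$, or over a face of
${\mathcal L}_{n+m}$ if some off-diagonal entries of $X$ are $\pm1$.

\subsection{Fixed Points}

\begin{theorem}
\label{thm:attractive}
A fixed point of $T_w$ is attractive if and only if it is a vertex of
$\Ln$, and every vertex is a fixed point.  If the weighted iteration
converges from $X_0$ to a vertex $Y$ then
$$w(Y) \ge \Phi(X_0) - 2\epsilon.$$
In particular, if $X_0$ solves the relaxation then
$w(Y) \ge (\alpha-4\epsilon)\,\OPT$.
\end{theorem}
\begin{proof}
Let $X' = T_w(X)$.  The coordinates with infinite coefficients do not
change.  Summing over the other coordinates and using convexity of $f$,
\begin{equation}
\label{eqn:ascent}
U(X')-U(X) \ge \sum c_{i,j}(X)\,(X'_{i,j}-X_{i,j}) + b(X')-b(X) \ge 0.
\end{equation}
Since $U$ is continuous, $U(Y) \ge U(X_0)$.  At a vertex
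$w(Y) = \Phi(Y)$, so the bounds on $w(Y)$ follow from (\ref{eqn:close}).

If $X$ is close enough to a vertex $yy^\top$ then
$y_iy_j\,c_{i,j}(X) > 1/\epsilon$ for all $i<j$.  Since
$|\ell'| \le 1/\epsilon$, each coordinate is either fixed at $y_iy_j$
or contributes a term to the objective whose unique maximizer in
$[-1,1]$ is $y_iy_j$.  Therefore $T_w(X) = yy^\top$, and the vertex is
an attractive fixed point.

Conversely, (\ref{eqn:ascent}) shows that an attractive fixed point
$X$ is a local maximum of $U$.  Then $LU(X) \le 0$, and
(\ref{eqn:sub}) gives $\|X\|=n$.
\end{proof}

\subsection{Convergence}

The map $T_w$ has other fixed points, and we want to show that they
are avoided.  For this we solve each step with a logarithmic barrier,
as an interior point method would.  For $\mu>0$ and $X$ in the
interior of $\Ln$, let $T_{w,\mu}(X)$ be defined like $T_w(X)$, with
$b$ replaced by
$$b_\mu(Y) = b(Y) + \mu\log\det Y.$$
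We need the following consequence of the stable manifold theorem.

\begin{proposition}[Theorem 2 in \cite{Lee}]
\label{prop:lee}
Let $R$ be a $C^1$ map from a smooth manifold to itself whose
derivative is everywhere invertible.  Call a fixed point unstable if
the derivative there has an eigenvalue of modulus greater than one.
The set of points from which iteration with $R$ converges to an
unstable fixed point has measure zero.
\end{proposition}

\begin{theorem}
\label{thm:generic}
Let $0 < \mu \le \epsilon^3/(2n^4)$.  For almost every $X_0 \in \Ln$,
iteration with $T_{w,\mu}$ reaches a nearly integral matrix in
finitely many steps.  The vertex $Y$ with the same sign pattern
satisfies
$$w(Y) \ge \Phi(X_0) - 3\epsilon + \mu\log\det X_0.$$
\end{theorem}
\begin{proof}
In the interior of $\Ln$ the functions $f$ and $b_\mu$ are real
analytic, $\nabla^2 f$ is positive definite and $\nabla^2 b_\mu$ is
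negative definite.  Also $b_\mu$ tends to $-\infty$ at the boundary.
So $X' = T_{w,\mu}(X)$ is the unique interior solution of
$$\nabla f(X) + \nabla b_\mu(X') = 0.$$
The map is smooth, with invertible derivative
$-\nabla^2 b_\mu(X')^{-1}\,\nabla^2 f(X)$.

We first show that every sequence $\{X_t\}$ converges, following
\cite{Absil}.  Let $V = f + b_\mu$ and $d_t = \|X_{t+1}-X_t\|$.  As in
(\ref{eqn:ascent}), strong convexity of $f$ gives
$V(X_{t+1}) - V(X_t) \ge k_1 d_t^2$ with $k_1>0$.  The sequence
therefore stays in a compact subset of the interior, on which
$\nabla b_\mu$ is Lipschitz, and
$$\|\nabla V(X_t)\| = \|\nabla b_\mu(X_t) - \nabla b_\mu(X_{t+1})\|
\le k_2 d_t.$$
Let $Z$ be a limit point and let $e_t = V(Z)-V(X_t)$, which decreases
to zero.  By the {\L}ojasiewicz inequality there are $k_3>0$ and
$\kappa \in (0,1)$ with $\|\nabla V\| \ge k_3|V-V(Z)|^\kappa$ in a
neighborhood of $Z$.  When $X_t$ is in this neighborhood, the last
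three inequalities give
$d_t \le k_4\,(e_t^{1-\kappa} - e_{t+1}^{1-\kappa})$.  These bounds
telescope.  Once the sequence is close enough to $Z$ it stays in the
neighborhood and has finite length.  Thus $X_t \to Z$, the point $Z$
is fixed, and $\nabla V(Z)=0$.

The derivative of $T_{w,\mu}$ at $Z$ is
$I + (-\nabla^2b_\mu(Z))^{-1}\nabla^2V(Z)$.  If $\nabla^2V(Z)$ has a
positive eigenvalue then this derivative has an eigenvalue greater
than one.  By Proposition~\ref{prop:lee}, $\nabla^2V(Z)$ is negative
semidefinite for almost every $X_0$.  Since $\nabla V(Z)=0$, the chain
rule then gives $LV(Z) \le 0$.

Write $Z$ as the Gram matrix of $v_1,\ldots,v_n \in \reals^n$.  Then
$$\log\det Z[S] = \log\det Z + \log\det S - \sum_i \log (v_i^\top Sv_i).$$
At $S=I$ the Hessian of $\log\det S$ has trace $-n(n+1)/2$, and the
Hessian of $\log(v_i^\top Sv_i)$ has trace $-1$.  Hence
$LV(Z) = LU(Z) - \mu n(n-1)/2$.  By (\ref{eqn:sub}),
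$$n^2-\|Z\|^2 \le \frac{\pi^2\mu n^4}{8\epsilon} < \epsilon^2,$$
so $X_t$ is nearly integral for all large $t$.

Finally, $\det X_t \le 1$ implies
$U(X_t) \ge V(X_t) \ge U(X_0) + \mu\log\det X_0$.  The bound on $w(Y)$
follows from (\ref{eqn:close}) and Lemma~\ref{lem:stop}.
\end{proof}

To round a solution $X$ of the relaxation, start from
$X_0 = (1-\epsilon)X + \epsilon R$, where $R \in \Ln$ and
$R \succcurlyeq I/2$.  Then $\mu\log\det X_0 \ge -\epsilon$ and
$\Phi(X_0) \ge \alpha\,\OPT - \epsilon$.  For almost every such $R$
the iteration stops at a cut of weight at least
$(\alpha-10\epsilon)\,\OPT$.

\section{Number of Steps}
\label{sec:steps}

Theorem~\ref{thm:generic} does not bound the number of steps, and
ascent methods that avoid saddle points can still spend exponential
time near them (\cite{Du}).  In this section we iterate directly on
the matrix $S$.  The maximum principle then makes the iteration expand
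volume, which rules out long delays.

Let $F$ be any objective as in Section~\ref{sec:maximum}, and let $X$
be the Gram matrix of unit vectors in $\reals^r$.  Let
$$N = \frac{r(r+1)}{2}, \qquad \eta = \frac{\epsilon^3}{5n^2}, \qquad
u(S) = \Phi(X[S]) + \epsilon\Psi(X[S]).$$
Let $G_S$ and $H_S$ be the gradient and Hessian of
$B \mapsto u(S^{1/2}BS^{1/2})$ at $B=I$.

\begin{lemma}
\label{lem:bounds}
For every positive definite $S$ we have $\tr G_S=0$,
$\|G_S\| \le 1/2$ and $\|H_S\| \le 1$.  If $X[S]$ is not nearly
integral then $\tr H_S \ge 2\eta$.
\end{lemma}
\begin{proof}
Replacing $v_i$ by $S^{1/2}v_i/\|S^{1/2}v_i\|$ we may assume $S=I$.
Lemma~\ref{lem:harmonic} applies to $\Phi$ with $\nu \le 1/2$ and to
$K_{i,j}$ with $\nu \le 1$.  By the product rule, $K_{i,j}^2$ has a
traceless gradient of norm at most $\sqrt2$ and a Hessian of norm at
most $1+\sqrt6$.  Therefore $\tr G_I = 0$,
$$\|G_I\| \le \frac{\sqrt2}{4} + \epsilon\sqrt2 \le \frac12,
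\qquad \|H_I\| \le \frac{\sqrt6}{4} + \epsilon(1+\sqrt6) \le 1.$$
If $X$ is not nearly integral, Proposition~\ref{prop:laplace} gives
$\tr H_I \ge 4\epsilon^3/(\pi^2n^2) \ge 2\eta$.
\end{proof}

In the same coordinates the Hessian of $-\log\det S$ is the identity.
So $\eta u(S) - \log\det S$ is strictly convex.  With $P=S^{-1}$ its
gradient is $-R(P)$, where
$$R(P) = P - \eta\nabla u(P^{-1}) = P^{1/2}(I-\eta G_S)P^{1/2}$$
is positive definite.  We iterate linear optimization of this gradient
over the convex set of positive definite matrices with determinant at
least one.  By the inequality of arithmetic and geometric means, the
maximizer is a positive multiple of $R(P)^{-1}$.  The multiple plays
no role, because $R(tP) = tR(P)$ and $X[tS]=X[S]$.  The iteration is
therefore
$$P_{t+1} = R(P_t), \qquad X_t = X[P_t^{-1}].$$
It can also be read as a natural gradient method for Gaussian
distributions (see, e.g., \cite{IGO}).

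\begin{lemma}
\label{lem:volume}
The map $R$ is injective.  For $S=P^{-1}$,
\begin{itemize}
\item[(a)] $u(R(P)^{-1}) \ge u(S) + \eta\|G_S\|^2/3$.
\item[(b)] If $X[S]$ is not nearly integral, the Jacobian determinant
  of $R$ at $P$ is at least $e^{\eta^2}$.
\end{itemize}
\end{lemma}
\begin{proof}
The gradient of a strictly convex function is injective, and hence so
is $R$.

Let $S' = R(P)^{-1}$.  We have $R(P) \cdot S' = r$ and
$R(P) \cdot S = r - \eta\tr G_S = r$.  By convexity,
$\eta u - \log\det$ is at least as large at $S'$ as at $S$.  Thus
$$\eta u(S') - \eta u(S) \ge -\log\det(I-\eta G_S)
\ge \eta^2\|G_S\|^2/3.$$
The last step applies $-\log(1-x) \ge x + x^2/3$, valid for
$|x| \le 1/2$, to the eigenvalues of $\eta G_S$.  This proves (a).

The derivative of $R$ at $P$ maps $B$ to $B + \eta\nabla^2u(S)[SBS]$.
In the coordinates $S^{1/2}BS^{1/2}$ this is the operator
$I+\eta H_S$.  Since $\log(1+x) \ge x-x^2$ for $|x| \le 1/2$, the
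logarithm of its determinant is at least
$\eta\tr H_S - \eta^2\|H_S\|^2 \ge \eta^2$.
\end{proof}

\begin{theorem}
\label{thm:steps}
Let $0<\sigma \le \epsilon$ and let $\mathcal B \subset \Sr$ be the
ball of radius $\sigma$ around $I$.
\begin{itemize}
\item[(a)] For every $P_0 \in \mathcal B$, if $X_t$ is nearly integral
  with sign pattern $yy^\top$ then
  $$F(y) \ge \Phi(X) - 3\epsilon.$$
\item[(b)] Let $t \ge 16N^2/\eta^3$.  The fraction of matrices
  $P_0 \in \mathcal B$ for which none of $X_0,\ldots,X_{t-1}$ is
  nearly integral is at most
  $$(2\sqrt r/\sigma)^N e^{-\eta^2t/2}.$$
\end{itemize}
\end{theorem}
\begin{proof}
Let $S_k = P_k^{-1}$ and $G_k = G_{S_k}$.  Along the segment from $I$
to $P_0$, the derivative of $u(P^{-1})$ is at most
$\frac12\sigma/(1-\sigma) \le \epsilon$ in absolute value.  Together
with Lemma~\ref{lem:volume}(a) this gives
$$\Phi(X_t) + \epsilon \ge u(S_t) \ge u(S_0) \ge u(I)-\epsilon
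\ge \Phi(X)-\epsilon.$$
Part (a) now follows from Lemma~\ref{lem:stop}.

For part (b) we first bound how far the sequence can travel.  Since
$0 \le u \le 1+\epsilon$, Lemma~\ref{lem:volume}(a) gives
$\sum_k \|G_k\|^2 \le 4/\eta$.  Hence
$\sum_{k<t} \eta\|G_k\| \le 2\sqrt{\eta t}$.  Since
$P_{k+1} \preccurlyeq (1+\eta\|G_k\|)P_k$ and $P_0 \preccurlyeq 2I$,
$$\|P_t\| \le 2\sqrt r\,e^{2\sqrt{\eta t}}.$$

Let $\mathcal A \subset \mathcal B$ be the set described in (b).  The
map $R^t$ is injective, and on $\mathcal A$ its Jacobian determinant
is at least $e^{\eta^2t}$.  It sends $\mathcal A$ into a ball of the
radius above, in a space of dimension $N$.  Therefore
$$e^{\eta^2t}\,\frac{\mathrm{vol}(\mathcal A)}{\mathrm{vol}(\mathcal B)}
\le (2\sqrt r/\sigma)^N e^{2N\sqrt{\eta t}}.$$
When $t \ge 16N^2/\eta^3$ we have $2N\sqrt{\eta t} \le \eta^2t/2$.
\end{proof}

We can always take $r \le n$.  Outside a fraction $p$ of the starting
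points, the number of steps is then polynomial in $n$, $1/\epsilon$,
$\log(1/\sigma)$ and $\log(1/p)$.  The initial perturbation can be
exponentially small.  By a union bound, one starting matrix serves any
given list of exponentially many instances with the same $r$.  We
count steps in exact arithmetic.  When $F$ is quadratic, $\Phi$ is an
affine function of the matrix $K$, and each step is given by an
explicit formula.

\begin{example}[Quadratic objectives]
For max-cut, Theorem~\ref{thm:steps} applied to a solution of the
relaxation gives a cut of weight at least $(\alpha-6\epsilon)\,\OPT$.
For a nonzero positive semidefinite matrix $A$, let $X$ maximize
$A \cdot X$ over $\Ln$ and let $F(x) = x^\top Ax/(A \cdot X)$.  Then
$\Phi(X) \ge 2/\pi$ by \cite{Nesterov}, and the iteration maximizes
$y^\top Ay$ within a factor $2/\pi-3\epsilon$.
\end{example}

\begin{example}[Max $k$-cut]
The rounding of \cite{Frieze} draws independent standard Gaussian
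vectors $\xi_1,\ldots,\xi_k$ and puts $i$ in the part $a$ that
maximizes $\xi_a \cdot v_i$.  The partition is determined by
hyperplane rounding of the $n\binom k2$ unit vectors
$(e_a-e_b) \otimes v_i/\sqrt2$ with $a<b$.  Scale the weights to add
up to one.  Let $F(x)$ be the average weight of the two partitions
determined by $x$ and $-x$, and let $F(x)=0$ for sign vectors that
cannot occur.  By Lemma~\ref{lem:stop}, the vector $y$ found by the
iteration can occur.  The better of its two partitions has weight at
least the expected weight of the randomized rounding, minus
$3\epsilon$.
\end{example}

Several questions remain.  We have not determined the best constant in
Theorem~\ref{thm:closest}, and we expect it to be the value $\sqrt2$
from Example~\ref{ex:split}.  We do not know whether
Theorem~\ref{thm:generic} holds with $\mu=0$, or whether the weighted
iteration has a polynomial bound like the one in
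Theorem~\ref{thm:steps}.

\end{document}
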